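\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Random Phase Matrices and Their Extreme Regimes:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $N\times N$ matrix $A$ with entries $\exp(\ii\gamma\theta_{k,l})$, where $\theta$ is a real random matrix, is considered. We give a short proof of the theorem of Diaz and P\'erez-Abreu on its spectrum for large and for small $\gamma$. If $N$ is fixed and $\theta$ has a density, then as $\gamma\to\infty$ the matrix $A$ converges in total variation to a matrix of independent uniform phases. If, almost surely, $\theta\theta^*$ has an asymptotic eigenvalue distribution and $\gamma_N^2\sum_{k,l}\theta_{k,l}^4=o(N)$, then $\gamma_N^{-2}AA^*$ has the same asymptotic distribution. The last condition follows from the original assumptions that $\gamma_N\to0$ and that the norm of $\theta$ converges. The first statement is proved by a small random translation and the second by counting dimensions.
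\end{abstract}

\section{Introduction}

Since the work of Telatar \cite{Telatar}, random matrices have been a standard tool in the analysis of multiantenna wireless systems. The mutual information of a channel with isotropic input is a function of the singular values of the matrix of propagation coefficients. It is therefore useful to know when a physically motivated model for this matrix has the same spectrum as a more tractable one.

Diaz and P\'erez-Abreu \cite{DPA} met this question in deriving an operator-valued version of the Kronecker correlation model. Each block of their channel has coefficients of modulus one with correlated phases, and a parameter $\gamma$ measures the spread of these phases. Their model rests on \cite[Theorem 1]{DPA}, which identifies the spectrum of a block for large and for small $\gamma$. They prove it by computing joint moments in the first regime and by a chain of matrix perturbation inequalities in the second.

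Both regimes have classical antecedents. That a widely spread angle is almost uniform is the basis of Poincar\'e's method of arbitrary functions. The total variation form of this principle, associated with Kemperman, can be found in Engel's monograph \cite{Engel}. At the other extreme, entrywise Taylor expansions were used by El Karoui \cite{ElKaroui} for kernel random matrices and by Baum and B\"olcskei \cite{BB} for small phase noise. It is also well known that perturbations of small rank or small Frobenius norm preserve asymptotic singular value distributions; see Tyrtyshnikov \cite{Tyr} and \cite[Appendix A]{BS}.

Our aim is a simpler proof of the theorem of Diaz and P\'erez-Abreu that invokes none of these results. To be specific, let $A_{k,l}=\exp(\ii\gamma\theta_{k,l})$ for a real $N\times N$ random matrix $\theta$. For large $\gamma$ we assume that $\theta$ has a density. A random translation of $\theta$ of size $1/\gamma$ then barely changes its law, and makes the phases exactly independent and uniform. For small $\gamma$ we assume that $\gamma^2\sum\theta_{k,l}^4=o(N)$, which is weaker than the norm assumption of \cite{DPA}, and argue in three steps:

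\begin{enumerate}
\item Bound each entry of $A$ minus its first order approximation by $|e^{\ii x}-1-\ii x|\le x^2/2$;
\item Deduce that $A/\gamma$ and $\ii\theta$ almost agree on a subspace of codimension $o(N)$;
\item Compare their singular value distributions by intersecting with that subspace.
\end{enumerate}

In Section \ref{Sec:Model} we state the theorem and check that it contains the original one. In Section \ref{Sec:Gauss} we examine its hypothesis for Gaussian phases, and in Section \ref{Sec:Comparison} we compare the two proofs. Appendix \ref{App:Pre} collects notation and background. Appendix \ref{App:Main} contains the proof of the theorem. Appendix \ref{App:Gauss} proves the complements of Section \ref{Sec:Gauss}, on which the theorem does not depend.

\section{The Angular Based Model and Its Extreme Regimes}
\label{Sec:Model}

\subsection{Statistics of the phases}

Let $\gamma>0$, let $\theta$ be a real $N\times N$ random matrix, and put
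\begin{equation*}
A=\exp_\circ(\ii\gamma\theta),\qquad\text{that is,}\qquad A_{k,l}=\exp(\ii\gamma\theta_{k,l}).
\end{equation*}
In \cite{DPA} the phases are Kronecker correlated: $\theta=RXT$, where $X$ has independent real standard Gaussian entries and $R$, $T$ are full rank square roots of correlation matrices.

When $N\to\infty$, it is assumed there that $\theta\theta^*$ has a compactly supported asymptotic eigenvalue distribution and that $\|\theta\|$ converges almost surely. These assumptions are not displayed in \cite[Theorem 1]{DPA} itself. They are stated in Remark 1 of that paper, and the convergence of the norm is a hypothesis of its Theorem 8, from which the result is deduced. Proposition \ref{Prop:Example} below shows that some restriction on the size of $\theta$ is necessary.

\subsection{Large and small values of the parameter $\gamma$}

We measure the size of the phases by
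\begin{equation*}
\kappa=\frac{\gamma^2}{N}\sum_{k,l=1}^N\theta_{k,l}^4 .
\end{equation*}
Every row of $\theta$ has Euclidean length at most $\|\theta\|$, so
\begin{equation}
\label{Eq:KappaNorm}
\kappa\le\frac{\gamma^2}{N}\sum_{k=1}^N\Big(\sum_{l=1}^N\theta_{k,l}^2\Big)^2\le\gamma^2\|\theta\|^4 .
\end{equation}

\begin{theorem}
\label{Thm:Main}
i) Fix $N$ and suppose that $\theta$ has a density on $\R^{N\times N}$. Let $U$ have independent entries, uniformly distributed on the unit circle. Then $A$ converges to $U$ in total variation as $\gamma\to\infty$. In particular,
\begin{equation*}
(\lambda_1(AA^*),\ldots,\lambda_N(AA^*))\Rightarrow(\lambda_1(UU^*),\ldots,\lambda_N(UU^*)).
\end{equation*}

ii) Let $\theta=\theta_N$ and $\gamma=\gamma_N>0$ depend on $N$. Suppose that, almost surely as $N\to\infty$, we have $\kappa\to0$ and $F^{\theta\theta^*}\Rightarrow F$ for a probability distribution $F$. Then, almost surely,
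\begin{equation*}
F^{\gamma_N^{-2}AA^*}\Rightarrow F .
\end{equation*}
\end{theorem}

\begin{proof}
Both parts are proved in Appendix \ref{App:Main}.
\end{proof}

\begin{remark}
Theorem \ref{Thm:Main} contains \cite[Theorem 1]{DPA}. If $R$ and $T$ have full rank, then $x\mapsto RxT$ is a linear bijection of $\R^{N\times N}$, so $\theta=RXT$ has a density and part i) applies. By conditioning, this remains true for random $R$, $T$ independent of $X$. If $\gamma_N\to0$ and $\|\theta\|$ converges almost surely, then $\kappa\to0$ by \eqref{Eq:KappaNorm} and part ii) applies. This also covers the extension to arbitrary phase models in \cite[Remark 1]{DPA}.
\end{remark}

\section{Gaussian Phases with Kronecker Correlation}
\label{Sec:Gauss}

In this section $R$ and $T$ are deterministic real positive definite matrices, and $X$ is the $N\times N$ corner of an infinite array of independent real standard Gaussian variables. With the usual normalization, the entries of $\theta$ are much smaller than its norm. The hypothesis $\kappa\to0$ then allows $\gamma_N$ to be constant or even to grow.

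\begin{proposition}
\label{Prop:Gauss}
Let $\theta=N^{-1/2}RXT$, where $\frac1N\sum_k[R^2]_{k,k}^2$ and $\frac1N\sum_l[T^2]_{l,l}^2$ are bounded in $N$. If $\gamma_N=O(N^\alpha)$ for some $\alpha<1/2$, then $\kappa\to0$ almost surely. On the other hand, for $R=T=\mathrm{I}_N$ and $\gamma_N=N^{1/2}$, the matrices $\theta\theta^*$ and $\gamma_N^{-2}AA^*$ have different asymptotic eigenvalue distributions.
\end{proposition}

\begin{proof}
This is proved in Appendix \ref{App:Gauss}.
\end{proof}

Note that the condition on $R$ and $T$ holds whenever $R^2$ and $T^2$ have unit diagonal, however large their norms are.

\subsection{Example}

The next example shows that $\gamma_N\to0$ and full rank are not enough in the second regime, even when $F$ has compact support.

\begin{proposition}
\label{Prop:Example}
Let $u=(1,2,\ldots,N)^\top$, $R=T=(N^{-1/2}\mathrm{I}_N+N^2uu^\top)^{1/2}$, $\theta=RXT$ and $\gamma_N=1/N$. Then $F^{\theta\theta^*}\Rightarrow\mathrm{MP}_1$ almost surely, but $F^{\gamma_N^{-2}AA^*}$ does not converge almost surely to any probability distribution.
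\end{proposition}

\begin{proof}
This is proved in Appendix \ref{App:Gauss}.
\end{proof}

\section{Comparison With the Original Proof}
\label{Sec:Comparison}

The only earlier proof of the theorem that we know of is the one in \cite[Appendix B]{DPA}.

For $\gamma\to\infty$, that proof computes all the joint moments of the entries of $A$ and shows that the nontrivial ones tend to zero. It concludes by the method of moments and the continuity of eigenvalues. Here these steps are replaced by one inequality, \eqref{Eq:TV}, which is a direct proof of the classical principle recalled in the introduction.

The main simplification is for $\gamma\to0$. We keep from \cite{DPA} the decomposition of $A$ into a constant matrix, a linear term and a remainder. There, the remainder is expanded in Hadamard powers, and three results are quoted from \cite{BS}: the norm inequality for Hadamard products, the Hoffman--Wielandt inequality for singular values, and the rank inequality. The proof continues with interlacing, a telescoping sum, a separate treatment of the largest singular value, and Lipschitz test functions.

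None of this is needed here. A scalar inequality controls the remainder, and a single subspace disposes of both the remainder and the constant matrix. Intersecting subspaces is the classical device behind Weyl's inequalities, and we claim no novelty for it. The longer argument of \cite{DPA} also gives estimates on the ordered singular values (Propositions 1 and 2 there), which are not part of the theorem and which we do not reprove.

\appendix

\section{Prerequisites}
\label{App:Pre}

\subsection{Notation}

\begin{description}
\item $\|\cdot\|$: the Euclidean norm of a vector, or the operator norm of a matrix;
\item $\Tr$: the unnormalized trace;
\item $\mathrm{I}_N$, $J$: the $N\times N$ identity matrix and the $N\times N$ matrix of ones;
\item $\exp_\circ$: the entrywise exponential;
\item $\lambda_1(H)\ge\cdots\ge\lambda_N(H)$: the eigenvalues of a Hermitian matrix $H$;
\item $F^H(x)$: the proportion of eigenvalues of $H$ that are at most $x$;
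\item $S^M(s)$: the proportion of singular values of $M$ that are at most $s$;
\item $\Rightarrow$: weak convergence of probability distributions, or convergence in distribution;
\item $\mathrm{MP}_v$: the Marchenko--Pastur law, with density $\sqrt{x(4v-x)}/(2\pi vx)$ on $(0,4v]$.
\end{description}

\subsection{Background}

The proof of Theorem \ref{Thm:Main} uses two textbook facts. The first is the continuity of translations in $L^1$: if $f\in L^1(\R^d)$, then $\int|f(x)-f(x-h)|\,\mathrm{d}x\to0$ as $h\to0$.

The second is that, for every complex $N\times N$ matrix $M$ and every $s\in\R$,
\begin{equation}
\label{Eq:Dim}
N\,S^M(s)=\max\{\dim L:\ \|Mv\|\le s\|v\|\text{ for all }v\in L\},
\end{equation}
where $L$ ranges over the subspaces of $\C^N$. For $s<0$ both sides vanish. For $s\ge0$, the eigenvectors of $M^*M$ with eigenvalue at most $s^2$ span an admissible subspace of dimension $NS^M(s)$. Any subspace of larger dimension contains a nonzero vector $v$ in the span of the other eigenvectors, and for this vector $\|Mv\|>s\|v\|$.

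In Appendix \ref{App:Gauss} only, we also use the Marchenko--Pastur theorem \cite[Chapter 3]{BS}: if $Y$ is the $N\times N$ corner of an infinite array of i.i.d.\ centered complex variables with variance $v\in(0,\infty)$, then $F^{YY^*/N}\Rightarrow\mathrm{MP}_v$ almost surely.

\section{Proof of Theorem \ref{Thm:Main}}
\label{App:Main}

\subsection{Case $\gamma\to\infty$}

Let $f$ be the density of $\theta$, and let $V$ be uniform on $[0,2\pi]^{N\times N}$ and independent of $\theta$. The map $x\mapsto\exp_\circ(\ii\gamma x)$ sends $\theta$ to $A$. It sends $\theta+V/\gamma$ to $(A_{k,l}e^{\ii V_{k,l}})_{k,l}$, which has the law of $U$, as one sees by conditioning on $\theta$. Since $\theta+V/\gamma$ has density $x\mapsto\E f(x-V/\gamma)$, every Borel set $B$ satisfies
\begin{equation}
\label{Eq:TV}
|\Prob(A\in B)-\Prob(U\in B)|\le\sup_{h\in[0,2\pi/\gamma]^{N\times N}}\int|f(x)-f(x-h)|\,\mathrm{d}x .
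\end{equation}
The right side does not depend on $B$ and tends to $0$ as $\gamma\to\infty$. This is convergence in total variation. It passes to every measurable function of $A$, and in particular to the ordered eigenvalues of $AA^*$.\qed

\subsection{Case $\kappa\to0$}

Define the matrix $D$ by
\begin{equation*}
A/\gamma=J/\gamma+\ii\theta+D .
\end{equation*}
Since $|e^{\ii x}-1-\ii x|\le x^2/2$ for real $x$, we have $|D_{k,l}|\le\gamma\theta_{k,l}^2/2$, and so $\Tr(D^*D)\le N\kappa/4$.

Fix $\varepsilon>0$. At most $N\kappa/(4\varepsilon^2)$ eigenvalues of $D^*D$ exceed $\varepsilon^2$. Let $W$ be the intersection of the hyperplane $\ker J$ with the span of the eigenvectors of $D^*D$ with eigenvalue at most $\varepsilon^2$. Then
\begin{equation*}
\frac{\operatorname{codim}W}{N}\le\delta:=\frac1N+\frac{\kappa}{4\varepsilon^2},
\qquad
\|(A/\gamma)v-\ii\theta v\|=\|Dv\|\le\varepsilon\|v\|\quad(v\in W).
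\end{equation*}
If one of the two matrices $\theta$, $A/\gamma$ satisfies $\|Mv\|\le s\|v\|$ on a subspace $L$, then the other satisfies $\|Mv\|\le(s+\varepsilon)\|v\|$ on $L\cap W$, which has dimension at least $\dim L-N\delta$. By \eqref{Eq:Dim},
\begin{equation}
\label{Eq:Sandwich}
S^\theta(s-\varepsilon)-\delta\le S^{A/\gamma}(s)\le S^\theta(s+\varepsilon)+\delta\qquad(s\in\R).
\end{equation}

Now fix an outcome for which $\kappa\to0$ and $F^{\theta\theta^*}\Rightarrow F$. Then $\delta\to0$ for each $\varepsilon$, and $S^\theta\Rightarrow S$, the image of $F$ under the square root. If $S$ is continuous at $s\pm\varepsilon$, then \eqref{Eq:Sandwich} gives
\begin{equation*}
S(s-\varepsilon)\le\liminf_{N\to\infty}S^{A/\gamma_N}(s)\le\limsup_{N\to\infty}S^{A/\gamma_N}(s)\le S(s+\varepsilon).
\end{equation*}
Letting $\varepsilon\to0$ through such values, we obtain $S^{A/\gamma_N}(s)\to S(s)$ at every continuity point $s$ of $S$. Squaring the singular values yields $F^{\gamma_N^{-2}AA^*}\Rightarrow F$.\qed

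\section{Computations for Gaussian Phases}
\label{App:Gauss}

Intersecting with $\ker(M-M')$ in \eqref{Eq:Dim} gives $|S^M-S^{M'}|\le\operatorname{rank}(M-M')/N$. Perturbations of bounded rank can therefore be ignored below.

\medskip
\noindent\textit{Proof of Proposition \ref{Prop:Gauss}.}
The entry $\theta_{k,l}$ is a centered Gaussian variable with variance $v_{k,l}=[R^2]_{k,k}[T^2]_{l,l}/N$, and $\sum_{k,l}v_{k,l}^2$ is bounded by hypothesis. For $q\ge1$, Minkowski's inequality gives
\begin{equation*}
(\E\kappa^q)^{1/q}\le\frac{\gamma_N^2}{N}\big(\E|X_{1,1}|^{4q}\big)^{1/q}\sum_{k,l}v_{k,l}^2=O(N^{2\alpha-1}).
\end{equation*}
If $q(1-2\alpha)>1$, then $\sum_N\E\kappa^q<\infty$, and so $\kappa\to0$ almost surely.

For $R=T=\mathrm{I}_N$ and $\gamma_N=N^{1/2}$, the entries $A_{k,l}=\exp(\ii X_{k,l})$ are i.i.d.\ with mean $e^{-1/2}$ and variance $1-e^{-1}$. Centering $A$ is a perturbation of rank one. Hence, almost surely, $F^{\gamma_N^{-2}AA^*}\Rightarrow\mathrm{MP}_{1-1/e}$, whereas $F^{\theta\theta^*}\Rightarrow\mathrm{MP}_1$.\qed

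\medskip
\noindent\textit{Proof of Proposition \ref{Prop:Example}.}
The matrix $R-N^{-1/4}\mathrm{I}_N$ has rank one. Thus $\theta-N^{-1/2}X$ has rank at most two, and $F^{\theta\theta^*}\Rightarrow\mathrm{MP}_1$ almost surely.

Let $e_1,\ldots,e_N$ be the standard basis. We have $\Tr(AA^*)=N^2$ and
\begin{equation*}
\Tr\big((AA^*)^2\big)=\sum_{k,k',l,l'}\exp\big(\ii\gamma_N(e_k-e_{k'})^\top\theta\,(e_l-e_{l'})\big).
\end{equation*}
At most $2N^3$ terms have $k=k'$ or $l=l'$, and these equal one. In every other term the phase is a centered Gaussian variable with variance
\begin{equation*}
\gamma_N^2\,\|R(e_k-e_{k'})\|^2\,\|T(e_l-e_{l'})\|^2\ge N^2(k-k')^2(l-l')^2\ge N^2 .
\end{equation*}
Consequently $\E\Tr((AA^*)^2)\le2N^3+N^4e^{-N^2/2}\le3N^3$.

A uniformly chosen eigenvalue $\xi$ of $AA^*/N$ therefore has $\E\xi=1$ and $\E\xi^2\le3$. By the Cauchy--Schwarz inequality,
\begin{equation*}
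\tfrac12\le\E\big(\xi\,1_{\{\xi>1/2\}}\big)\le\sqrt{3\,\Prob(\xi>1/2)} .
\end{equation*}
Thus $\Prob(\xi>1/2)\ge1/12$, that is, $\E F^{\gamma_N^{-2}AA^*}(N^3/2)\le11/12$ for every $N$. If $F^{\gamma_N^{-2}AA^*}$ converged almost surely to a probability distribution, this expectation would tend to $1$ by dominated convergence.\qed

\end{document}
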